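# Truncated Hilbert Transform: Uniqueness without Overlap and a Green Function Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a function in $L^p(-1,1)$ is determined by its values on a measurable set $A$ and the values of its Hilbert transform, with or without a cosh weight, on a measurable set $B$. For $p<2$ the sets must overlap. For $p\ge2$ they need not: every set of positive measure splits into two disjoint parts that give uniqueness. If the set carrying no data satisfies the Widom condition, for example if it is a finite union of intervals, we prove that disjoint data give uniqueness if and only if its Green function has a divergent sum over the points where the data change type. For arbitrary measurable sets we prove a density criterion that is sharp for every $2\le p<\infty$.

## I. Background and introduction

Image reconstruction from truncated projections in computed tomography (CT) and single photon emission computed tomography (SPECT) leads to the transform

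$$F_\mu(s)=\frac1\pi\,\mathrm{p.v.}\int_{-1}^1\frac{\cosh[\mu(s-t)]}{s-t}f(t)\,dt,\qquad \mu\in\mathbb C.\tag{1.1}$$

For $\mu=0$ this is the Hilbert transform $Hf$. In the truncated Hilbert transform (THT) problem, $f$ is known on a set $A$, which includes the exterior of $[-1,1]$, and $F_\mu$ is known on a set $B$. Uniqueness in a region of interest was proved in [2, 3]. You [1, Theorem 1 and Corollary 1] proved uniqueness on all of $(-1,1)$, for $f\in L^p$ with $p\ge1$, when $A\cap B$ contains an interval. He also gave an example to argue that the common interval cannot be dispensed with. Stability and singular values for such configurations were studied in [4–6]. By the Lusin–Privalov theorem [7], the common interval can be replaced by a common set of positive measure.

Less is known when $A$ and $B$ are disjoint. The classical case is that of complementary sets, which is the finite Hilbert transform on $B$ and has the critical exponent $p=2$ [9–12]. For the weighted transform with $B=(-1,1)$, see [13, 14]. Motta [15] recently studied Schwartz functions on unbounded discrete sets, where uniqueness comes from forced decay at infinity. None of these results covers disjoint data that leave a *blind set* $E=\mathbb R\setminus(A\cup B)\subset[-1,1]$ of positive measure, and we know of no earlier uniqueness theorem for that situation.

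In this paper we show that for $p\ge2$ the interlacing of $A$ and $B$ can replace their overlap. Theorem 1 shows that uniqueness never depends on $\mu$, and settles the cases $p<2$ and $|E|=0$. Theorem 2 is a necessary and sufficient condition when $E$ is a Widom set, with a two-sided estimate of the remaining ambiguity. Theorem 3 is a sufficient condition with no hypothesis on the sets, and Theorem 4 shows that it is sharp. Theorems 2–4 are the main results.

## II. Uniqueness pairs of THT and removal of the cosh weight

Functions on $I=(-1,1)$ are complex valued and extended by zero. The sets $A,B\subset\mathbb R$ are measurable, $A\supset\mathbb R\setminus[-1,1]$, and $|\mathbb R\setminus A|>0$. Put $E=\mathbb R\setminus(A\cup B)$ and

$$N^p_\mu=\{f\in L^p(I): f=0\text{ a.e. on }A,\ F_\mu=0\text{ a.e. on }B\}.\tag{2.1}$$

By linearity, the data determine every $f\in L^p(I)$ exactly when $N^p_\mu=\{0\}$. We write

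$$\mathcal Cf(z)=\frac1\pi\int\frac{f(t)}{z-t}\,dt .$$

The boundary values of $G$ from the half-planes $\mathbb C_\pm$ are $G^\pm$, and $\mathcal H^q$ is the Hardy space. The letter $K$ denotes constants that may change from line to line.

**Proposition 1** (Classical boundary theory [7, 8]).

1. *If $f\in L^1(\mathbb R)$, then $(\mathcal Cf)^\pm=Hf\mp if$ a.e. as nontangential limits, and $|\{|Hf|>\lambda\}|\le K\|f\|_1/\lambda$. For $1<q<\infty$, $H$ is bounded on $L^q$ and $\mathcal C$ maps $L^q$ into $\mathcal H^q(\mathbb C_\pm)$.*
2. *If $P\in\mathcal H^q(\mathbb C_+)$, $1\le q<\infty$, then $P(\cdot+i\varepsilon)\to P^+$ in $L^q$, $P=\mathcal C(-\operatorname{Im}P^+)$, and $P^*(t)=\sup\{|P(z)|:z\in\mathbb C_+,\ |\operatorname{Re}z-t|\le\operatorname{Im}z\}$ belongs to $L^q$.*
3. *An analytic function in $\mathbb C_+$ with zero nontangential limits on a set of positive measure is zero.*
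4. *A function analytic on both sides of an interval, with the same $L^1_{\rm loc}$ limit from both sides, continues analytically across it.*
5. *If $G$ is analytic in $\mathbb C_+$ with values in a quadrant, then $G(z)/(z+i)^2\in\mathcal H^q$ for $1\le q<2$.*

Define

$$\Phi_\mu f=\mathcal Cf+\mathcal K_\mu f,\qquad \mathcal K_\mu f(z)=\frac1\pi\int_{-1}^1\frac{\cosh[\mu(z-t)]-1}{z-t}f(t)\,dt.\tag{2.2}$$

The function $\mathcal K_\mu f$ is entire, so $(\Phi_\mu f)^\pm=F_\mu\mp if$. Hence $f\in L^p(I)$ lies in $N^p_\mu$ if and only if $G=\Phi_\mu f$ satisfies

$$G^+=G^-\ \text{ a.e. on }A,\qquad G^+=-G^-\ \text{ a.e. on }B.\tag{2.3}$$

For a compact set $E_0\subset\mathbb R$ of positive measure we use Pommerenke's function [16]

$$\rho_{E_0}=\tanh\big(\tfrac\pi4\,\mathcal C\chi_{E_0}\big).\tag{2.4}$$

Since $|\operatorname{Im}\mathcal C\chi_{E_0}|<1$, it is analytic and bounded by $1$ off $E_0$. It is real on $\mathbb R\setminus E_0$, and $z\rho_{E_0}(z)\to|E_0|/4$ at infinity.

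**Lemma 1** (Transfer). *Let $G\not\equiv0$ be analytic in $\mathbb C\setminus[-1,1]$. Suppose that $G(\cdot\pm i\varepsilon)\to G^\pm$ in $L^q_{\rm loc}$ for some $q>1$ and that (2.3) holds. Suppose also that $|E|>0$ or that $G(z)\to0$ at infinity. Then for every $\mu\in\mathbb C$ there is a nonzero $f\in N^q_\mu$ with $|f|\le K(1+|G^+-G^-|)$.*

**Proof.** If $|E|>0$, choose a compact $E_0\subset E$ of positive measure on which $G^\pm$ are bounded. Let $Y$ be the infinite-dimensional space spanned by $\rho_{E_0}^n$, $n\ge1$. If $|E|=0$, put $E_0=\emptyset$ and $Y=\{0\}$. Choose $R>1$ so that $G$ has no zero on $|z|=R$. In the second case take $R$ so large that the winding number of $G$ on this circle is negative.

Let $X$ be the space $\mathcal H^2$ of the disk $|z|<R$, and let $\Pi$ be the Riesz projection onto $X$. For $h\in X$ and $y\in Y$ put

$$\Psi=G(h+y),\qquad f=\frac{\Psi^--\Psi^+}{2i}\ \text{ on }I,\qquad T(h,y)=\Pi\Psi-\mathcal K_\mu f\in X.$$

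The factor $h+y$ is bounded near $[-1,1]$ and has no jump off $E_0$. Thus $f$ obeys the stated bound, and $\Psi$ satisfies (2.3) on $(-R,R)$.

By Proposition 1(4), $\Psi-\mathcal Cf$ is analytic in the disk, and so belongs to $X$. On the circle $\mathcal Cf$ contains only negative powers of $z$. Therefore $\Pi\Psi=\Psi-\mathcal Cf$, that is,

$$T(h,y)=\Psi-\Phi_\mu f.$$

The map $h\mapsto T(h,0)$ is the Toeplitz operator with symbol $G$ minus a compact operator. Indeed, $h\mapsto f$ is bounded into $L^1(I)$, and $\mathcal K_\mu$ maps $L^1(I)$ boundedly into the bounded analytic functions on $|z|<2R$. Hence this map is Fredholm, with index equal to minus the winding number of $G$ [17, Chapter 7]. If $|E|=0$, the index is positive. If $|E|>0$, the range has finite codimension while $\dim Y=\infty$. In both cases $T(h,y)=0$ for some $(h,y)\ne(0,0)$.

For this pair $\Psi=\Phi_\mu f$. The set $B\setminus[-1,1]$ is null, since (2.3) forces $G=0$ a.e. on it. Thus $f\in N_\mu^q$. If $f$ were zero, then $\Psi=0$ and $y=-h$ in the slit disk. Then $y$ would extend to an entire function vanishing at infinity, which gives $y=h=0$. □

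**Theorem 1.** *Let $\mu\in\mathbb C$ and $1\le p\le\infty$.*

1. *If $|A\cap B|>0$, then $N^p_\mu=\{0\}$.*
2. *If $p<2$ and $|A\cap B|=0$, then $N^p_\mu\ne\{0\}$.*
3. *If $p\ge2$ and $|E|=0$, then $N^p_\mu=\{0\}$.*
4. *For all $A$ and $B$, $N^p_\mu=\{0\}$ if and only if $N^p_0=\{0\}$.*

**Proof.** (1) If $f\in N_\mu^p$, then $(\Phi_\mu f)^\pm=0$ a.e. on $A\cap B$. Proposition 1(3) gives $\Phi_\mu f=0$, and so $f=0$.

(2) Let $S=\mathbb R\setminus A$, $w=\frac\pi2\mathcal C\chi_S$ and $G=\sinh w$. In each half-plane, each of $e^{w}$ and $e^{-w}$ takes values in a quadrant. Hence $G$ has boundary limits in $L^q_{\rm loc}$ for all $q<2$. We have $G^+=G^-$ on $A$, and $G^\pm=\mp i\cosh(\frac\pi2H\chi_S)$ on $S$, which contains almost all of $B$. Also $G\sim|S|/(2z)$ at infinity. Apply Lemma 1.

(3) Let $f\in N^2_\mu$, $f_1=e^{\mu t}f$, $f_2=e^{-\mu t}f$ and $Q=\mathcal Cf_1\cdot\mathcal Cf_2$. Then $Q\in\mathcal H^1(\mathbb C_\pm)$ and

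$$Q^+-Q^-=-2i(f_1Hf_2+f_2Hf_1)=-4ifF_\mu=0\quad\text{a.e.}$$

So $Q$ is entire and vanishes at infinity, and hence $Q=0$. One factor vanishes on the connected set $\mathbb C\setminus[-1,1]$, which gives $f=0$.

(4) By (1)–(3) we may assume $p\ge2$ and $|E|>0$. If $0\ne f\in N^p_\nu$ for some $\nu$, apply Lemma 1 to $G=\Phi_\nu f$, for which $|G^+-G^-|=2|f|$. It gives a nonzero element of $N^p_\mu$ for every $\mu$. □

**Remark 1.** Part (1) is a classical application of the Lusin–Privalov theorem. For $\mu=0$, parts (2) and (3) belong to the theory in [9–12]. In view of part (4), we call $(A,B)$ a *uniqueness pair for $L^p$* if $N^p_\mu=\{0\}$ for one, and hence every, $\mu$.

The space $N^p_0$ is closed under conjugation, so it suffices to study its real elements. We do this by squaring the Cauchy integral. The device goes back to the Poincaré–Bertrand identity; for related uniqueness arguments for reflectionless measures, see [18].

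**Lemma 2.** *Let $2\le p<\infty$ and let $f\in N^p_0$ be real and nonzero. Put $P=(\mathcal Cf)^2$ and $v=2fHf$. Then $P\in\mathcal H^1\cap\mathcal H^{p/2}$, $P=\mathcal Cv$, $v=0$ a.e. off $E$, and*

$$P^+=Hv>0\ \text{ a.e. on }A,\qquad P^+=Hv<0\ \text{ a.e. on }B.\tag{2.5}$$

**Proof.** We have $\mathcal Cf\in\mathcal H^2\cap\mathcal H^p$ and $P^+=(Hf)^2-f^2-iv$. Proposition 1(2) gives $P=\mathcal Cv$ in $\mathbb C_+$, and symmetry gives it in $\mathbb C_-$. The inequalities are strict by Proposition 1(3). □

Call $x$ a *switching point* if every neighborhood of $x$ meets both $A$ and $B$ in positive measure.

**Corollary 1.** *If $A\cup B$ covers an open interval $J$ and the switching points accumulate at a point of $J$, then $(A,B)$ is a uniqueness pair for $L^2$.*

**Proof.** Otherwise the nonzero function $P$ of Lemma 2 is analytic across $J$. By (2.5) it vanishes at every switching point in $J$, which is impossible. □

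## III. Green function criterion for disjoint data

Suppose that $E$ is compact, of positive measure and regular for the Dirichlet problem. Let $g(z,\zeta)$ be the Green function of $\Omega=(\mathbb C\cup\{\infty\})\setminus E$, and put $g(z)=g(z,\infty)$. The *gaps* $\Delta_0,\Delta_1,\dots$ are the components of $(\mathbb R\cup\{\infty\})\setminus E$, with $\infty\in\Delta_0$. We call $E$ a *Widom set* if

$$w(E)=\sum_{j\ge1}\max_{\Delta_j}g<\infty.\tag{3.1}$$

Every finite union of nondegenerate closed intervals is a Widom set. So is every compact set that is homogeneous in Carleson's sense, meaning that $|E\cap(x-r,x+r)|\ge cr$ for some $c>0$ and all $x\in E$, $0<r<1$ [19]. This class includes Cantor sets of positive measure.

**Proposition 2** (Widom's theorem in real form). *For a Widom set $E$ there is $\kappa>0$ with the following property. For any unimodular numbers $\gamma_j$ there is a function $W$, analytic in $\mathbb C_+$ and across every gap, such that $|W|\le1$, $|W(\infty)|\ge\kappa$, and $\gamma_jW$ is real on $\Delta_j$ for all $j$.*

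**Proof.** Widom's theorem states that, under (3.1), every character of $\pi_1(\Omega)$ is the character of a nonzero bounded multivalued analytic function on $\Omega$ ([20]; see also [21, Theorem 1.1]). Thus there are nonzero bounded analytic functions $W_\pm$ in $\mathbb C_\pm$, continuing across the gaps, with $\gamma_jW_+=\bar\gamma_jW_-$ on $\Delta_j$. Both

$$W_+(z)+\overline{W_-(\bar z)}\qquad\text{and}\qquad i\big(W_+(z)-\overline{W_-(\bar z)}\big)$$

satisfy the reality conditions, and one of them is nonzero. Multiplying it by a power of $z$ and a positive constant gives $|W|\le1$ and $W(\infty)\ne0$.

It remains to make the bound uniform. Let $\kappa(\gamma)>0$ be the supremum of $|W(\infty)|$ for a given $\gamma=(\gamma_j)$. On the compact group of all such sequences, $\kappa(\gamma)$ is upper semicontinuous, by reflection across the gaps and Montel's theorem. By Baire's theorem it is bounded below by a positive constant on some nonempty open set. Finitely many translates of that set cover the group, and $\kappa(\gamma\gamma')\ge\kappa(\gamma)\kappa(\gamma')$. Hence $\inf\kappa(\gamma)>0$. □

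Let $Z$ be the set of switching points outside $E$, and put

$$\sigma=\sum_{x\in Z}g(x)\in[0,\infty],\qquad \delta_p=\sup\Big\{\Big|\int f\,\Big|:f\in N^p_0,\ \|f\|_p\le1\Big\}.\tag{3.2}$$

The sum is the supremum of its finite subsums. The number $\delta_p$ measures how far the data fail to determine the total mass of the object.

**Theorem 2.** *Let $|A\cap B|=0$, let $E$ be a Widom set, and let $2\le p\le\infty$. Then $(A,B)$ is a uniqueness pair for $L^p$ if and only if $\sigma=\infty$. Moreover,*

$$K^{-1}e^{-\sigma/2}\le\delta_p\le Ke^{-\sigma/2},\tag{3.3}$$

*where $K$ depends only on $E$.*

**Proof.** By Hölder's inequality, (3.3) follows from the upper bound for $p=2$ and the lower bound for $p=\infty$. Note that $Z\subset[-1,1]$.

*Upper bound.* After rotating $f$ and taking its real part, we may assume that $f\in N^2_0$ is real and nonzero with $\|f\|_2\le1$. Take $P$ and $v$ from Lemma 2. Then $\|v\|_1\le2$, $P$ is analytic in $\Omega$, and $P=0$ on $Z$ by (2.5). Splitting $v$ into its positive and negative parts gives $P=M_1-M_2$, where each $M_k$ is the Cauchy integral of a nonnegative function on $E$ of mass at most $2$.

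We first find a harmonic majorant of $\log^+|M|$ for $M=M_k\not\equiv0$. Such functions are known to be of bounded type [22]. We need a uniform bound, and obtain it by the Cartan–Frostman device of averaging over values.

The function $M$ is nonreal off the real axis and has negative derivative on $\mathbb R\setminus E$. It is negative to the left of $E$ and less than $1$ on $[2,\infty)$. So for $1\le\lambda\le2$ the zeros of $M-\lambda$ in $\Omega$ are simple. There is at most one in each bounded gap, at most one in $(\max E,2)$, and no other. Consequently

$$h_\lambda(z)=\log|M(z)-\lambda|+\sum_{M(x)=\lambda}g(z,x)$$

is harmonic in $\Omega$, and its Green sum is at most $w(E)+g(2)$ at infinity. These sums are nonnegative and superharmonic, so their local integrals are bounded uniformly in $\lambda$. By Fubini's theorem and the mean value property, $h=\int_1^2h_\lambda\,d\lambda$ is harmonic. It satisfies $h(\infty)\le\log2+w(E)+g(2)$.

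The function $\zeta\mapsto\int_1^2\log|\zeta-\lambda|\,d\lambda$ is continuous and equals $\log|\zeta|+o(1)$ at infinity. Hence $\log^+|M|\le h+K$. Adding the majorants for $M_1$ and $M_2$ and a constant, we obtain a harmonic function $u$ with $\log|P|\le u$ and $u(\infty)\le K$.

The nonpositive subharmonic function $\log|P|-u$ has logarithmic poles on $Z$, and one of order at least two at infinity. For every finite $Z'\subset Z$, the maximum principle gives

$$\log|P(z)|\le u(z)-2g(z)-\sum_{x\in Z'}g(z,x).$$

As $z\to\infty$, we have $z^2P(z)\to(\pi^{-1}\int f)^2$, and $g(z)-\log|z|$ has a finite limit depending only on $E$. Thus $|\int f|^2\le K\exp(-\sum_{Z'}g(x))$. This proves the upper bound, including the case $\sigma=\infty$.

*Lower bound.* Assume $\sigma<\infty$. Then $Z$ has no accumulation point in $\Omega$. By connectedness, each component of $\Delta_j\setminus Z$ lies a.e. in $A$ or a.e. in $B$. The two types alternate along $\Delta_j$, because the points of $Z$ are switching points.

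By Harnack's principle, $U=-\frac12\sum_{x\in Z}g(\cdot,x)$ is harmonic in $\Omega\setminus Z$. Let $\Theta$ be analytic in $\mathbb C_+$ with $|\Theta|=e^U$. Then $|\Theta|\le1$ and $|\Theta(\infty)|=e^{-\sigma/2}$. Since $U(\bar z)=U(z)$, the Cauchy–Riemann equations show that $\arg\Theta$ is constant on each component of $\Delta_j\setminus Z$. Near $x\in Z$, $\Theta$ is $(z-x)^{1/2}$ times a nonvanishing analytic function, so its argument jumps by $\pi/2$ in absolute value. Hence there is a unimodular $\gamma_j$ such that $\bar\gamma_j\Theta$ is real a.e. on $A\cap\Delta_j$ and imaginary a.e. on $B\cap\Delta_j$.

Take $W$ from Proposition 2 and put $\Phi=\Theta W\rho_E$. This function is bounded by $1$ and is $O(1/z)$, so it lies in $\mathcal H^2(\mathbb C_+)$. Its boundary values are real on $A$ and imaginary on $B$. Therefore $f=-\operatorname{Im}\Phi^+$ satisfies $\Phi=\mathcal Cf$, $|f|\le1$ and $f\in N^\infty_0$. Finally,

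$$\Big|\int f\,\Big|=\pi\lim_{z\to\infty}|z\Phi(z)|\ge\frac{\pi\kappa|E|}4\,e^{-\sigma/2}.$$

*The criterion.* If $\sigma<\infty$, we have just found a nonzero element of $N_0^p$. If $\sigma=\infty$, then $\int f=0$ for all $f\in N^2_0$. The identity $H(tf)(s)=sHf(s)-\pi^{-1}\int f$ shows that $N^2_0$ is then invariant under multiplication by $t$. So all moments of every $f\in N^2_0$ vanish, and $f=0$. □

**Remark 2.** If $E$ is a finite union of intervals, then $g(x)$ is comparable to $\operatorname{dist}(x,E)^{1/2}$ on $[-1,1]\setminus E$. The criterion becomes

$$\sum_{x\in Z}\operatorname{dist}(x,E)^{1/2}=\infty.\tag{3.4}$$

For example, give no data on $[-1,0]$ and let $x_n=n^{-\alpha}$ with $\alpha>0$. On $(x_{n+1},x_n)$ give $F_\mu$ for odd $n$ and $f$ for even $n$. These data determine every $f\in L^2(-1,1)$ if and only if $\alpha\le2$.

**Remark 3.** If $A$ and $B$ are disjoint finite unions of intervals with $|E|>0$, then $Z$ is finite and uniqueness fails. This explains the example in [1, Remark 2]. Even then, for fixed $E$, (3.3) shows that $n$ switching points at a fixed positive distance from $E$ make $\delta_p$ exponentially small in $n$.

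**Reconstruction by extrapolation.** The iteration in [1, Section III] makes sense for measurable $A$ and $B\subset I$, with $\mu=0$. Let $L^2_d=L^2(I,(1-t^2)^{-1/2}dt)$. In the variable $t=\cos\theta$, the finite Hilbert transform $\mathbf H$ sends $\sin n\theta$ to $\cos n\theta$ for $n\ge1$. It is therefore an isometry of $L_d^2$, and the inversion formula used in [1] is its adjoint. Start from any $f^{(0)}\in L^2_d$ equal to $f$ on $A$, and put

$$f^{(k+1)}=\chi_Af+\chi_{I\setminus A}\mathbf H^*\big(\chi_BF_0+\chi_{I\setminus B}\mathbf Hf^{(k)}\big).\tag{3.5}$$

Convergence was left open in [1]. It follows from von Neumann's argument for alternating projections.

**Corollary 2.** *If $f\in L^2_d$ and $(A,B)$ is a uniqueness pair for $L^2$ with $B\subset I$, then $f^{(k)}\to f$ in $L^2_d$.*

**Proof.** We have $f^{(k)}-f=\mathbf R^k(f^{(0)}-f)$, where $\mathbf R=\chi_{I\setminus A}\mathbf H^*\chi_{I\setminus B}\mathbf H\chi_{I\setminus A}$ is self-adjoint and $0\le\mathbf R\le1$. If $\mathbf R\phi=\phi$, equality of norms forces $\phi=0$ on $A$ and $\mathbf H\phi=0$ on $B$. Since $L_d^2\subset L^2$, we get $\phi=0$. By the spectral theorem, $\mathbf R^k\to0$ strongly. □

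## IV. Density criterion for arbitrary sets and its sharpness

A general blind set may meet every subinterval of $I$ in positive measure. Then $P$ need not continue across any part of $I$, and we cannot count its zeros. We compare local densities instead. Put

$$m(x,r)=\frac{\min\{|A\cap(x-r,x+r)|,\ |B\cap(x-r,x+r)|\}}{2r},\qquad c(x,r)=\frac{|E\cap(x-2r,x+2r)|}{4r}.$$

Define increasing functions on $[0,1]$, vanishing at $0$, by

$$\psi_2(c)=\frac1{\log(e/c)},\qquad\psi_p(c)=c^{1-2/p}\quad(2<p<\infty).\tag{4.1}$$

We separate the Hilbert transform into a far part and a near part. For the far part, let $v\in L^1$, and let $x$ be a Lebesgue point of $v$ where $v(x)=0$ and $Hv(x)$ exists. Then

$$H(v\chi_{\mathbb R\setminus L})(s)\to Hv(x)\qquad(r\to0),\tag{4.2}$$

uniformly for $|s-x|<r$ and for intervals $L$ with $(x-\frac32r,x+\frac32r)\subset L\subset(x-2r,x+2r)$. Indeed, the left side differs from $\pi^{-1}\int_{|t-x|>2r}v(t)(x-t)^{-1}dt$ by at most $K\int r|v(t)|(r^2+(t-x)^2)^{-1}dt$, which tends to zero.

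The near part is handled by a Calderón–Zygmund decomposition adapted to the maximal function, as in Hardy space theory [23, Chapter III].

**Lemma 3.** *Let $P\in\mathcal H^1(\mathbb C_+)$, and suppose that $v=-\operatorname{Im}P^+$ vanishes a.e. off $E$. Let $O_\Lambda=\{P^*>\Lambda\}$, and let $L$ be a bounded open interval with endpoints outside $O_\Lambda$. Then, with an absolute constant $K$,*

$$|\{|H(v\chi_L)|>\lambda\}|\le K\frac\Lambda\lambda\big(|L\cap E|+|L\cap O_\Lambda|\big),\qquad0<\lambda\le\Lambda.\tag{4.3}$$

**Proof.** The supremum defining $P^*$ is the same over open and closed cones, so $O_\Lambda$ is open. Let $J_k$ be the components of $L\cap O_\Lambda$, with centers $t_k$. Let $\Gamma_k$ consist of the two legs of the right isosceles triangle in $\mathbb C_+$ with hypotenuse $J_k$. The endpoints of $J_k$ are outside $O_\Lambda$, so $|P|\le\Lambda$ on $\Gamma_k$. If $\varphi$ is analytic near the closed triangle and real on $J_k$, Cauchy's theorem and Proposition 1(2) give

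$$\Big|\int_{J_k}v\varphi\,\Big|\le\Big|\int_{\Gamma_k}P\varphi\,d\zeta\Big|\le\sqrt2\,\Lambda|J_k|\max_{\Gamma_k}|\varphi|.\tag{4.4}$$

In particular, the mean $a_k$ of $v$ over $J_k$ satisfies $|a_k|\le\sqrt2\Lambda$.

Put $\beta_k=(v-a_k)\chi_{J_k}$. For $s$ outside the concentric double $2J_k$, take $\varphi(\zeta)=(s-\zeta)^{-1}-(s-t_k)^{-1}$. On the triangle $|\varphi|\le|J_k|/(s-t_k)^2$. Since $\beta_k$ has mean zero, (4.4) yields

$$|H\beta_k(s)|\le\frac{K\Lambda|J_k|^2}{(s-t_k)^2}.$$

The series $\sum\beta_k$ converges in $L^1$, so its Hilbert transforms converge in measure. Thus the integral of $|H\sum\beta_k|$ outside $\bigcup2J_k$ is at most $K\Lambda|L\cap O_\Lambda|$. The excluded set has measure at most $2|L\cap O_\Lambda|$. Finally,

$$\Big\|v\chi_L-\sum\beta_k\Big\|_1\le\Lambda|L\cap E|+\sqrt2\,\Lambda|L\cap O_\Lambda|.$$

Chebyshev's inequality and the weak type inequality now give (4.3). □

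In the next statement, $0/0=0$ and $m/0=\infty$ for $m>0$.

**Theorem 3.** *Let $2\le p<\infty$. If*

$$\limsup_{r\to0}\frac{m(x,r)}{\psi_p(c(x,r))}>0\tag{4.5}$$

*for all $x$ in a subset of $A\cup B$ of positive measure, then $(A,B)$ is a uniqueness pair for $L^p$.*

**Proof.** Suppose that $N^p_0\neq\{0\}$. Take $P$ and $v$ from Lemma 2, and put $q=p/2$. Almost every $x\in A\cup B$ has the following properties:

- $P^*(x)<\infty$ and $Hv(x)=P^+(x)\ne0$;
- (4.2) holds and $c(x,r)\to0$;
- $x$ is a Lebesgue point of $(P^*)^q\chi_{O_n}$ for every positive integer $n$.

We show that the limit superior in (4.5) is zero at every such $x$.

Fix an integer $\Lambda_0>P^*(x)$, and put $\lambda=|Hv(x)|/2$ and $J_r=(x-2r,x+2r)$. Then

$$\eta(r):=\frac1r\int_{J_r\cap O_{\Lambda_0}}(P^*)^q\to0.$$

In particular $|J_r\cap O_{\Lambda_0}|=o(r)$. For small $r$ we can therefore choose $L$ as in (4.2) with endpoints outside $O_{\Lambda_0}$, and hence outside $O_\Lambda$ for all $\Lambda\ge\Lambda_0$.

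Suppose $Hv(x)>0$. For small $r$, (4.2) gives $H(v\chi_{\mathbb R\setminus L})>\lambda$ on $(x-r,x+r)$. By (2.5), $|H(v\chi_L)|>\lambda$ a.e. on $B\cap(x-r,x+r)$. If $Hv(x)<0$, the same conclusion holds with $A$ in place of $B$. Writing $m=m(x,r)$ and $c=c(x,r)$, we obtain from Lemma 3

$$m\le K\Lambda\big(c+r^{-1}|J_r\cap O_\Lambda|\big)\qquad\text{for all }\Lambda\ge\Lambda_0.$$

Here $K$ depends on $x$, but not on $r$ or $\Lambda$. Multiply by $\Lambda^{q-2}$ and integrate. For every $T>\Lambda_0$,

$$m\int_{\Lambda_0}^T\Lambda^{q-2}\,d\Lambda\le K\big(cT^q+\eta(r)\big).\tag{4.6}$$

If $c=0$, letting $T\to\infty$ gives $m=0$. Now let $c>0$, and recall that $c\to0$.

For $q=1$ take $T=c^{-1/2}$. For small $r$ this gives $m/\psi_2(c)\le K(c^{1/2}+\eta(r))\to0$.

For $q>1$ fix $\tau>0$ and take $T=\tau c^{-1/q}$, which exceeds $2\Lambda_0$ for small $r$. Then

$$m/\psi_p(c)\le K\big(\tau+\tau^{1-q}\eta(r)\big),$$

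with $K$ independent of $\tau$. Let $r\to0$ and then $\tau\to0$. □

At a density point of $A\cap B$ we have $m\to1$ and $c\to0$, so overlapping data are a special case of (4.5). Disjoint data can satisfy it inside any prescribed set.

**Corollary 3** (Splitting an arbitrary set). *Let $V\subset[-1,1]$ have positive measure. There is a set $B\subset V$ of arbitrarily small measure such that, for every $\mu\in\mathbb C$, each $f\in L^2(I)$ is determined by $f$ on $V\setminus B$ and $F_\mu$ on $B$.*

**Proof.** Here $E=[-1,1]\setminus V$. By the density theorem and Egorov's theorem, $c(x,1/k)\to0$ uniformly on a set $V'\subset V$ of positive measure. Choose $d_n>0$ with $4\sum d_n<|V'|$ and with $\sum d_n$ as small as desired. Choose $r_n\to0$, $r_n\le1$, so that $c(x,r_n)$ and $\psi_2(c(x,r_n))$ are at most $d_n/4$ on $V'$. Put

$$B=V\cap\bigcup_{n}\bigcup_{k\in\mathbb Z}\big(kr_n,(k+d_n)r_n\big),\qquad A=\mathbb R\setminus(B\cup E).$$

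Then $|B|\le4\sum d_n$, so $|V'\setminus B|>0$. For almost every $x\in V'\setminus B$ and large $n$, the relative measure of $B$ in $(x-r_n,x+r_n)$ is at least $d_n-2c(x,r_n)\ge d_n/2$. That of $A$ tends to $1$. Thus (4.5) holds with $p=2$. □

The functions (4.1), including the logarithm at $p=2$, cannot be improved.

**Theorem 4.** *Let $2\le p<\infty$.*

1. *Let $\psi$ be positive and nondecreasing on $(0,1]$, with $\psi(c)/\psi_p(c)\to0$ as $c\to0$. There are disjoint sets $A,B$ that are not a uniqueness pair for $L^p$, although $\limsup_{r\to0}m(x,r)/\psi(c(x,r))=\infty$ on a subset of $A$ of positive measure.*
2. *Some disjoint pair is a uniqueness pair for $L^{\tilde p}$ exactly when $\tilde p>p$.*
3. *Some disjoint pair is a uniqueness pair for $L^{\tilde p}$ exactly when $\tilde p\ge p$.*

**Proof.** Let $r_n=2^{-n^2}$ for $n\ge1$. Take positive numbers $\varepsilon_n,d_n$ with $\sum(\varepsilon_n+d_n)$ sufficiently small and

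$$\varepsilon_{n+1}\le\varepsilon_n/2,\qquad \varepsilon_n=o(d_n),\qquad d_{n+1}=o(d_n).\tag{4.7}$$

Define

$$E_n=[-\tfrac12,\tfrac12)\cap\bigcup_{k\in\mathbb Z}[kr_n,(k+\varepsilon_n)r_n),\qquad v_n=\frac{d_n}{\varepsilon_n}\chi_{E_n},\qquad v=\sum v_n,\qquad E=\bigcup E_n.$$

Let $B=\{s\notin E:1+Hv(s)<0\}$ and $A=\mathbb R\setminus(B\cup E)$. We have $|E_n|=\varepsilon_n$ and $\|v\|_1=\sum d_n$. By the smallness assumption, $1+Hv>0$ outside $[-1,1]$. With the weak type inequality, it also gives $|A\cap(-\frac12,\frac12)|>0$.

*Nonuniqueness.* We claim that, for $2\le\tilde p<\infty$,

$$\sum_n d_n/\psi_{\tilde p}(\varepsilon_n)<\infty\quad\Longrightarrow\quad N_0^{\tilde p}\ne\{0\}.\tag{4.8}$$

With $q=\tilde p/2$ we have

$$\|\chi_{E_n}\|_{q}+\|H\chi_{E_n}\|_{L^q(I)}\le K\varepsilon_n/\psi_{\tilde p}(\varepsilon_n).$$

For $q>1$ this is the boundedness of $H$. For $q=1$ it follows by integrating the bound $\min(2,K\varepsilon_n/\lambda,\varepsilon_n/\lambda^2)$ for the distribution function of $H\chi_{E_n}$ on $I$. So the hypothesis of (4.8) gives $v,Hv\in L^q(I)$.

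Since $v\ge0$, the principal root $G=(1+\mathcal Cv)^{1/2}$ is analytic off $[-1,1]$ and maps each half-plane into a quadrant. It satisfies (2.3), and $G^\pm\in L^{\tilde p}(I)$. Proposition 1(5) and Lemma 1 prove (4.8).

*Densities.* The points outside $E$ within distance $2r_n$ of $E_1\cup\dots\cup E_{n-1}$ form a set of measure at most $8r_n/r_{n-1}$. This is summable. Hence, for almost every $x\in A\cap(-\frac12,\frac12)$, the interval $L_n=(x-2r_n,x+2r_n)$ misses $E_1,\dots,E_{n-1}$ for all large $n$. Fix such an $x$ that is a density point of $A$ and at which (4.2) holds. For large $n$ and $j\ge n$ we have $|E_j\cap L_n|=4r_n\varepsilon_j$, and so

$$\varepsilon_n\le c(x,r_n)\le2\varepsilon_n.\tag{4.9}$$

Choose $0<\tau<1$ with $1/(2\pi\tau)>|Hv(x)|+3$. Choose $t_n\in r_n\mathbb Z$ with $|t_n-x|\le r_n/2$, and let $T_n=(t_n-\tau d_nr_n,t_n)$. For large $n$ and $s\in T_n\subset(x-r_n,x+r_n)$, we split $Hv(s)$ into four parts.

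- The part of $v_n$ on $[t_n,t_n+\varepsilon_nr_n)$ contributes at most $-d_n/(\pi(\tau d_n+\varepsilon_n))\le-1/(2\pi\tau)$.
- The rest of $v_n\chi_{L_n}$ has mass at most $4d_nr_n$ and lies at distance at least $r_n/2$. It contributes $o(1)$.
- The part of $v$ outside $L_n$ contributes $Hv(x)+o(1)$, by (4.2).
- The function $\sum_{j>n}v_j\chi_{L_n}$ has mass $o(d_nr_n)$. It contributes at most $1$ outside a set of measure $o(d_nr_n)$.

Thus $1+Hv<0$ on all but $o(|T_n|)$ of $T_n$. Also $|E\cap L_n|=o(|T_n|)$. Hence at least half of $T_n$ lies in $B$, and

$$m(x,r_n)\ge\tau d_n/4\quad\text{for large }n.\tag{4.10}$$

*Choice of parameters.* For (1), put $d_n=2^{-n}\psi_p(\varepsilon_n)$. Choose the $\varepsilon_n$ successively so small that the preceding requirements hold and $\psi(2\varepsilon_n)\le d_n/n$. This is possible because $\varepsilon$ and $\psi(2\varepsilon)$ are both $o(\psi_p(\varepsilon))$. Then (4.8) gives nonuniqueness, while (4.9) and (4.10) give $m(x,r_n)/\psi(c(x,r_n))\ge\tau n/4$.

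For (2), apply (1) with $\psi=\psi_p\psi_2$. For every finite $\tilde p>p$ we have $\psi_{\tilde p}=o(\psi)$. Theorem 3 gives uniqueness in $L^{\tilde p}$, and hence also in $L^\infty$.

For (3) with $p>2$, take $d_n=\psi_p(\varepsilon_n)$ with $\varepsilon_n$ decreasing rapidly. By (4.9), (4.10) and Theorem 3, uniqueness holds in $L^p$. The series in (4.8) converges for every $2\le\tilde p<p$, so uniqueness fails below $p$. For $p=2$, take $B=I$ and $A=\mathbb R\setminus I$, and use Theorem 1. □

## V. Discussion and Conclusion

The common interval required in [1] is not necessary for uniqueness. For $p<2$, the exact condition is that $A\cap B$ has positive measure. For $p\ge2$, the square of the Cauchy integral of a null function belongs to $\mathcal H^1$ and has opposite signs on $A$ and $B$. Sufficiently fine interlacing then forces it to vanish. All the uniqueness statements hold for every complex $\mu$, so they cover the transforms arising in both CT and SPECT.

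The uniqueness problem is completely answered here when $p<2$, when the blind set is null, and when it is a Widom set. For other blind sets and $p\ge2$, we have not found a condition that is both necessary and sufficient. Theorem 3 is optimal in the sense of Theorem 4, but its hypothesis is not necessary, as the example in Remark 2 shows. Theorem 4 also shows that a general criterion, unlike that of Theorem 2, must depend on the exact value of $p$.

## References

[1] J. You, Truncated Hilbert transform: uniqueness and a Chebyshev series expansion approach, arXiv:2002.02073.

[2] M. Defrise, F. Noo, R. Clackdoyle and H. Kudo, Truncated Hilbert transform and image reconstruction from limited tomographic data, *Inverse Problems* 22 (2006), 1037–1053.

[3] M. Courdurier, F. Noo, M. Defrise and H. Kudo, Solving the interior problem of computed tomography using a priori knowledge, *Inverse Problems* 24 (2008), 065001.

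[4] R. Alaifari, L. B. Pierce and S. Steinerberger, Lower bounds for the truncated Hilbert transform, arXiv:1311.6845.

[5] M. Bertola, A. Katsevich and A. Tovbis, Singular value decomposition of a finite Hilbert transform defined on several intervals and the interior problem of tomography: the Riemann–Hilbert problem approach, *Comm. Pure Appl. Math.* 69 (2016), 407–477.

[6] A. Rüland, Quantitative invertibility and approximation for the truncated Hilbert and Riesz transforms, arXiv:1708.04285.

[7] P. Koosis, *Introduction to $H_p$ Spaces*, 2nd ed., Cambridge University Press, 1998.

[8] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[9] W. Koppelman and J. D. Pincus, Spectral representations for finite Hilbert transformations, *Math. Z.* 71 (1959), 399–407.

[10] H. Widom, Singular integral equations in $L_p$, *Trans. Amer. Math. Soc.* 97 (1960), 131–160.

[11] M. Rosenblum and J. Rovnyak, Two theorems on finite Hilbert transforms, *J. Math. Anal. Appl.* 48 (1974), 708–720.

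[12] K. F. Clancey, On finite Hilbert transforms, *Trans. Amer. Math. Soc.* 212 (1975), 347–354.

[13] M. Bertola, A. Katsevich and A. Tovbis, Inversion formulae for the cosh-weighted Hilbert transform, *Proc. Amer. Math. Soc.* 141 (2013), 2703–2718.

[14] J. You, Explicit inversion of cosh-weighted finite Hilbert transform, arXiv:2002.12723.

[15] R. Motta, Uniqueness and non-uniqueness pairs for the fractional Laplacian, arXiv:2604.12997.

[16] Ch. Pommerenke, Über die analytische Kapazität, *Arch. Math.* 11 (1960), 270–277.

[17] R. G. Douglas, *Banach Algebra Techniques in Operator Theory*, 2nd ed., Springer, 1998.

[18] M. Melnikov, A. Poltoratski and A. Volberg, Uniqueness theorems for Cauchy integrals, *Publ. Mat.* 52 (2008), 289–314.

[19] P. W. Jones and D. E. Marshall, Critical points of Green's function, harmonic measure, and the corona problem, *Ark. Mat.* 23 (1985), 281–314.

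[20] H. Widom, $H_p$ sections of vector bundles over Riemann surfaces, *Ann. of Math.* 94 (1971), 304–324.

[21] J. S. Christiansen, B. Simon, P. Yuditskii and M. Zinchenko, Asymptotics of Chebyshev polynomials, II. DCT subsets of $\mathbb R$, arXiv:1709.06707.

[22] M. Sodin and P. Yuditskii, Almost periodic Jacobi matrices with homogeneous spectrum, infinite-dimensional Jacobi inversion, and Hardy spaces of character-automorphic functions, *J. Geom. Anal.* 7 (1997), 387–435.

[23] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
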